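# How hard is it to improve the interpretability of kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract**: A kernel model can be made interpretable by describing it with a small decision tree. The worst-case error of such descriptions is known almost exactly, but it has been open whether an efficient algorithm can find a much better tree when one exists. We show that it cannot. The best $k$-leaf tree for $k$-means, or for Gaussian kernel $k$-means, is NP-hard to approximate within a factor $ck$, for a constant $c>0$. This holds even when some tree is almost as accurate as the best unrestricted clustering. The previous hardness factor was $(\frac12-o(1))\ln k$, and the factor $O(k\log\log k)$ is attainable, so this answers a question of Gupta, Pittu, Svensson and Yuan. If $(1+\delta)k$ leaves are allowed, with $k^{-1/2}\le\delta\le1/300$, we prove hardness $\Omega(\delta^{-1}\log^2k)$ under randomized reductions, which is again within $\log\log k$ of the known algorithm for $k$-means. For $k$-medians we raise the hardness factor to $(1-\varepsilon)\ln k$.

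## 1. Introduction

People are reluctant to rely on a learning system whose decisions they cannot inspect. Kernel methods are accurate, but their predictions pass through a feature space that means little to a domain expert. A common remedy is to accompany or replace the model by a small decision tree whose nodes each read one input attribute. The tree has an error of its own, so accuracy and interpretability have to be balanced.

Zhao et al. [1] treated this balance as an optimization problem. They measured interpretability by the variance of the difference between a prediction model and an interpretation model, and minimized the sum of this distance and the risk. Their theory takes the interpretation model as given, and their experiments search for it with a heuristic. The present paper is about that search. When the interpretation model is a tree and the target is drawn from the Gaussian process of the kernel, their objective is a constant multiple of the kernel $k$-means cost of the tree (Lemma 1). This cost has been studied in two ways.

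The first concerns the *price of explainability*, the worst ratio between the best $k$-leaf tree and the best partition into $k$ cells. Dasgupta et al. [2] introduced it and proved the bound $O(k^2)$ for $k$-means. Gamlath et al. [3] and Esfandiari et al. [4] proved the lower bound $\Omega(k)$ and nearly matched it. Gupta et al. [5] obtained $O(k\log\log k)$ for $k$-means and $(1+o(1))\ln k$ for $k$-medians. Makarychev and Shan [6] showed that $(1+\delta)k$ leaves reduce the factor for $k$-means to $O(\delta^{-1}\log^2k\log\log k)$, both in expectation. Fleissner et al. [7] obtained $O(Dk^2)$ for the Gaussian kernel in dimension $D$, using interval tests.

The second concerns the computation of the best tree. Bandyapadhyay et al. [8] proved that the exact problem is NP-hard and W[2]-hard. Laber [9] proved that it is APX-hard, and Gupta et al. [5] proved hardness within $(\frac12-o(1))\ln k$. For $k$-means this leaves an exponential gap. Gupta et al. asked whether an algorithm can do significantly better than the price of explainability.

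Suppose, then, that the data have an excellent explanation. Can it be found, even roughly? How many additional leaves are needed to come close to it? We show that efficient algorithms can guarantee essentially no more on such data than on the worst data.

| Cost, number of leaves | Earlier hardness | Hardness proved here | Efficient algorithm |
|---|---|---|---|
| $k$-means, $k$ | $(\frac12-o(1))\ln k$ [5] | $\Omega(k)$ | $O(k\log\log k)$ [5] |
| Gaussian kernel, $k$ | | $\Omega(k)$ | $O(k\log\log k)$ (Section 5) |
| $k$-means, $(1+\delta)k$ | | $\Omega(\delta^{-1}\log^2k)$ | $O(\delta^{-1}\log^2k\log\log k)$ [6] |
| $\ell_p^p$ with $p>1$, $k$ | | $\Omega(k^{p-1})$ | $O(k^{p-1}\log^2k)$ [3] |
| $k$-medians, $k$, near-optimal partition given | $(\frac12-o(1))\ln k$ [5] | $(1-\varepsilon)\ln k$ | $(1+\varepsilon)\ln k$ [5] |

The reduction starts from data on which every tree is expensive and adds attributes that name the clusters, so that a nearly perfect tree becomes possible. It then adds a *lock*, a group of points that makes the naming attributes expensive to use until a hitting set problem has been solved. The starting data are variants of the lower-bound examples in [3–6]. Hitting sets, and repeated points that force one leaf per center, already appear in [5, 8]. There the size of the hitting set determines the cost, which limits the gap to a logarithm. Here the hitting set only decides whether the whole price of explainability must be paid.

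Sections 2 and 3 set up the problem. Sections 4 and 5 state the bounds, Section 6 gives the reduction, and Section 7 completes the proofs.

## 2. Learning framework of interpretable clustering

A data set $X$ is a finite list of points of $\mathbb R^D$, possibly with repetitions. A partition $\Pi$ of $\mathbb R^D$ divides $X$ into cells. For a fixed rational $p\ge1$, its cost is

$$\mathrm{cost}_p(\Pi)=\sum_{A\in\Pi}\ \min_{z\in\mathbb R^D}\sum_{x\in A}\|x-z\|_p^p. \tag{1}$$

We fix a minimizing $z$ for each cell and call it the *representative* of the cell. The cases $p=2$ and $p=1$ are $k$-means and $k$-medians.

For a kernel $K$, put $d_K(x,y)^2=K(x,x)+K(y,y)-2K(x,y)$. The kernel $k$-means cost is

$$\mathrm{cost}_K(\Pi)=\sum_{A\in\Pi}\frac1{2|A|}\sum_{x,y\in A}d_K(x,y)^2, \tag{2}$$

where empty cells are omitted. For the linear kernel it equals $\mathrm{cost}_2$.

A *tree* is a binary decision tree with tests $x_i\le\theta$. Its leaves form a partition. For either cost, $\mathrm{opt}_k$ is the least cost of a partition with at most $k$ cells, and $\mathrm{tree}_k$ is the least cost of a tree with at most $k$ leaves.

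For a hypergraph $H=(V,E)$ with nonempty edges, $\mathrm{hit}(H)$ is the least size of a vertex set meeting every edge. The hardness proofs use two published results.

**(F1)** [10] Given a graph $H$ and an integer $t$, it is NP-hard to distinguish $\mathrm{hit}(H)\le t$ from $\mathrm{hit}(H)\ge8t/7$.

**(F2)** [11] Under the exponential time hypothesis (ETH), no algorithm decides whether $\mathrm{hit}(H)\le t$ for hypergraphs of size $N$ in time $F(t)N^{o(t)}$, for any computable $F$.

## 3. Interpretability of the kernel model

### 3.1 Evaluation of a tree interpretation

Let $\nu$ be the empirical measure of $X$. Following [1], the interpretation distance between a prediction model $g$ and an interpretation model $P$ is $\mathcal E^P(g)=\mathrm{Var}_\nu(g-P)$. If $f$ is the regression function, the excess risk of $g$ is $\|g-f\|_\nu^2$. For a weight $\tau>0$, the best equilibrium of the two that a partition allows is

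$$\mathcal J(\Pi,f)=\min_{g,P}\big\{\|g-f\|_\nu^2+\tau\,\mathcal E^P(g)\big\}. \tag{3}$$

Here $P$ is constant on each cell and $g$ is any function on $X$. For the Gaussian kernel, every such $g$ is the restriction of a function in the reproducing kernel Hilbert space (RKHS).

**Lemma 1.** If $f$ is the centered Gaussian process with covariance $K$, then

$$\mathbb E\,\mathcal J(\Pi,f)=\frac{\tau}{(1+\tau)|X|}\,\mathrm{cost}_K(\Pi).$$

**Proof:** Fix $P$, and let $u$ and $w$ be the centered versions of $f-P$ and $g-P$. The best $g$ has the same mean as $f$. The objective is then $\|w-u\|_\nu^2+\tau\|w\|_\nu^2$, whose minimum is $\frac{\tau}{1+\tau}\|u\|_\nu^2$. The best $P$ consists of the cell means of $f$, and gives

$$\|u\|_\nu^2=\frac1{|X|}\sum_{A\in\Pi}\frac1{2|A|}\sum_{x,y\in A}(f(x)-f(y))^2.$$

Finally, $\mathbb E(f(x)-f(y))^2=d_K(x,y)^2$. □

Thus choosing the tree with the best expected equilibrium is the same problem as minimizing (2) over trees.

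### 3.2 Deciding whether accuracy and interpretability are consistent

Throughout, $\eta\in(0,1]$ is an arbitrary fixed constant. The number of additional leaves $r=r(k)$ is a nonnegative integer computable in time polynomial in $k$.

**Definition 1.** The input of the problem $\mathrm{Gap}(r,\Gamma)$ consists of $X$, $k$ and a partition into $k$ cells of cost at most $(1+\eta)\mathrm{opt}_k$. The task is to distinguish

$$\text{YES: }\ \mathrm{tree}_k\le(1+\eta)\,\mathrm{opt}_k\qquad\text{from}\qquad\text{NO: }\ \mathrm{tree}_{k+r}\ge\Gamma\,\mathrm{opt}_k .$$

Suppose an algorithm returns a tree with at most $k+r$ leaves and cost at most $\alpha\cdot\mathrm{tree}_k$. If $\alpha(1+\eta)^2<\Gamma$, comparing this cost with that of the given partition solves $\mathrm{Gap}(r,\Gamma)$. Hardness of the gap problem therefore implies hardness of approximation. Since a good partition is supplied, the difficulty lies entirely in finding the tree.

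## 4. Hardness estimates for the equilibrium problem

Below, $c_p>0$ depends only on $p$.

### 4.1 Estimate for few additional leaves

**Theorem 1.** Let $p>1$ and $0\le r\le k/300$. For $\mathrm{cost}_p$, the problem $\mathrm{Gap}(r,\Gamma)$ is NP-hard with

$$\Gamma=c_p\Big(\frac{k}{r+1}\Big)^{p-1}. \tag{4}$$

For $r=0$, under ETH, it cannot be solved on inputs of size $N$ in time $F(k)N^{o(k)}$, for any computable $F$. Both statements remain true if a node may apply an arbitrary test to a single attribute.

In particular, the best $k$-leaf tree for $k$-means is NP-hard to approximate within $ck$. Exhaustive search finds it in time $N^{O(k)}$. Under ETH, accepting a loss of $ck$ saves only a constant factor in that exponent. The last sentence of the theorem covers the interval tests of [7].

### 4.2 Estimate for many additional leaves

For larger $r$ the bound improves by a logarithmic factor, because many levels of the tree contribute.

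**Theorem 2.** Let $p\ge1$, and let $\ln^5k\le r\le k/300$ for all large $k$. For $\mathrm{cost}_p$, the problem $\mathrm{Gap}(r,\Gamma)$ is NP-hard under randomized reductions with

$$\Gamma=c_p\Big(\frac kr\Big)^{p-1}(\ln r)^p. \tag{5}$$

For $p=2$ and $r=\delta k\ge\sqrt k$ this is $\Omega(\delta^{-1}\log^2k)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the algorithm of [6] is therefore optimal up to a factor $O(\log\log k)$, even when it is compared only with the best $k$-leaf tree.

### 4.3 Estimate for the absolute error

**Theorem 3.** For $\mathrm{cost}_1$ and every $\varepsilon>0$, the problem $\mathrm{Gap}(0,(1-\varepsilon)\ln k)$ is NP-hard.

The leading constant is optimal, since [5, Theorem 1] turns any given partition into a tree whose expected cost is at most $2+\ln k$ times larger.

## 5. Nearly optimal approximation bound in RKHS

Consider kernels $K(x,y)=\kappa(\|x-y\|_2^2)$, where $\kappa$ is fixed, convex and nonincreasing, with $-\infty<\kappa'(0)<0$. The Gaussian and rational quadratic kernels are examples.

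**Theorem 4.** For every such kernel, Theorems 1 and 2 hold for $\mathrm{cost}_K$ with $p=2$. Conversely, a randomized polynomial-time algorithm finds a tree with at most $k$ leaves and expected cost $O(k\log\log k)\,\mathrm{opt}_k$.

**Proof:** We have $d_K(x,y)^2=\varphi(\|x-y\|_2^2)$, where $\varphi=2(\kappa(0)-\kappa)$ is concave and nondecreasing and $\varphi(0)=0$. For every $\xi>0$ there is $s_0>0$ such that

$$(1-\xi)\varphi'(0)s\le\varphi(s)\le\varphi'(0)s\qquad(0\le s\le s_0).$$

Rescale a hard instance for $\mathrm{cost}_2$ so that its squared diameter is at most $s_0$. This does not change which partitions of the data are given by trees. By (2), every partition now has kernel cost between $(1-\xi)\varphi'(0)\,\mathrm{cost}_2$ and $\varphi'(0)\,\mathrm{cost}_2$. Starting with $\eta/2$ in place of $\eta$ and taking $\xi$ small proves the hardness.

For the algorithm, restricting representatives to data points at most doubles the optimum. Local search for $k$-means in the metric $d_K$ gives a constant-factor approximation [12]. So we can find at most $k$ centers in $X$ with $\sum_x\varphi(s_x)=O(\mathrm{opt}_k)$, where $s_x$ is the squared Euclidean distance from $x$ to the nearest center.

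The algorithm of [5, Theorem 3 and Section 4] uses only the centers. It builds a random tree with one center in each leaf, such that the center $T(x)$ in the leaf of any $x$ satisfies $\mathbb E\|x-T(x)\|_2^2\le As_x$, with $1\le A=O(k\log\log k)$. By concavity,

$$\mathbb E\,\varphi(\|x-T(x)\|_2^2)\le\varphi(As_x)\le A\varphi(s_x).$$

Summing over $x$ completes the proof. □

## 6. Reduction framework

### 6.1 Construction of the data set

A *seed* consists of the following points of $\mathbb Z^d$:

- distinct *centers* $c_0,\dots,c_{n-1}$;
- a set $\Lambda$ of *sites*, none equal to any of $c_1,\dots,c_{n-1}$;
- a nonempty list of *satellites*, each assigned to a center different from itself, called its home.

The home of a satellite must be nearest to it among all centers and sites. Put

$$B=\sum_{\text{satellites }x}\|x-\mathrm{home}(x)\|_p^p\ \ge1.$$

Given a seed, a hypergraph $H=(V,E)$ and an integer $t\ge1$, we build a data set with

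$$k=n+t|\Lambda|.$$

It has $d$ *geometric* attributes and two kinds of binary attributes. There is a *name* $j$ for each $1\le j<n$, and a *key* $(b,s,v)$ for each $b\in\Lambda$, $1\le s\le t$ and $v\in V$. The points are as follows.

| Point | Geometric part | Names equal to 1 | Keys equal to 1 | Copies |
|---|---|---|---|---|
| main anchor $a_j$, $0\le j<n$ | $Lc_j$ | $j$ (none if $j=0$) | none | $W$ |
| satellite $x$ with home $c_j$ | $Lx$ | $j$ (none if $j=0$) | none | $1$ |
| slot anchor $(b,s)$, $b\in\Lambda$, $1\le s\le t$ | $Lb$ | none | $(b,s,v)$ for all $v\in V$ | $W$ |
| guard $(b,e,j)$, $b\in\Lambda$, $e\in E$, $1\le j<n$ | $Lb$ | $j$ | $(b,s,v)$ for all $s$ and all $v\in e$ | $G$ |

The slot anchors and guards of a site $b$ form the *lock* at $b$. There are exactly $k$ distinct anchors, at mutual distances at least $1$.

Fix a constant $0<\zeta\le\eta/3$. Given an integer $M\ge B$, choose the least integers satisfying, in this order,

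$$G>2^pM,\qquad L\ge\frac{R+p}{\zeta},\qquad W>3^pML^p, \tag{6}$$

where $R$ is the number of guards, counted with copies, times the number of binary attributes. In our applications $M$ and the seed are polynomially bounded. The data set therefore has polynomial size even when all copies are written out.

Call a partition *cheap* if its cost is at most $ML^p$. By the choice of $W$:

$$\text{in a cheap partition, every anchor is within }1/3\text{ of the representative of its cell.} \tag{7}$$

In particular, distinct anchors lie in distinct cells.

The unequal scales of the attributes are only a convenience. For integer $p$, multiplying an attribute by an integer $\lambda$ has the same effect on (1) as repeating it $\lambda^p$ times. All attributes can therefore be given the range $[0,1]$.

### 6.2 Condition for a nearly optimal tree

**Lemma 2.** We always have

$$(1-\zeta)L^pB\le\mathrm{opt}_k\le(1+\zeta)L^pB,$$

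and an explicit partition meets the upper bound. If $\mathrm{hit}(H)\le t$, then also $\mathrm{tree}_k\le(1+\zeta)L^pB$.

**Proof:** Use the anchors as representatives. Assign each satellite to the main anchor of its home, and each guard to any slot anchor of its own lock. The satellites cost $L^pB$. The guards cost at most $R\le\zeta L^pB$.

For the lower bound, a partition that is not cheap costs more than $L^pB$. In a cheap partition with $k$ cells, every cell contains an anchor. By (7), a satellite at distance $\rho\ge1$ from its home then pays at least

$$(L\rho-1)^p\ge(1-p/L)L^p\rho^p\ge(1-\zeta)L^p\rho^p.$$

Now let $v_1,\dots,v_t$ meet every edge, with repetitions allowed. For each site $b$ and each $s$, test the key $(b,s,v_s)$, make the 1-branch a leaf, and continue along the 0-branch. That leaf contains the slot anchor $(b,s)$ and some guards of the same lock. Since every edge is met, these tests remove all guards. Then test the names $1,\dots,n-1$ in the same way. The resulting tree has $k$ leaves and realizes an assignment of the kind used above. □

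Since $(1+\zeta)/(1-\zeta)\le1+\eta$, the construction is a valid input for Definition 1. It is a YES instance when $\mathrm{hit}(H)\le t$.

### 6.3 Structure of cheap trees

We may assume that every test sends data to both sides, since other tests can be deleted. Then every leaf contains data, and no binary attribute is tested twice on a path.

For $y\in\mathbb R^d$, the *path of $y$* is the path followed by the point with geometric part $Ly$ and all binary attributes zero. The lock at $b$ is *open* if the vertices $v$ occurring in tests of keys $(b,s,v)$ on the path of $b$ meet every edge. Otherwise it is *closed*.

**Lemma 3.** Suppose $\mathrm{hit}(H)\ge t+\gamma$ with $\gamma>0$. In a cheap tree with at most $k+r$ leaves:

(a) at most $r$ leaves contain no anchor;

(b) at most $r/\gamma$ locks are open;

(c) the paths of the sites of closed locks together contain at most $r$ nodes that test names.

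**Proof:** Part (a) follows from (7).

For (b), the path of an open lock $b$ tests at least $t+\gamma$ of its keys. The 1-branches of these tests are disjoint subtrees, and they receive only points of this lock. At most $t$ of them receive an anchor. Hence at least $\gamma$ leaves contain guards of $b$ and nothing else. These leaves are different for different locks, so (a) gives (b).

For (c), suppose the name $j$ is tested on the path of a closed lock $b$. Choose an edge $e$ missed by the keys of $b$ tested on that path. The guard $(b,e,j)$ follows the path down to this test and then enters the 1-branch. The only anchor that can enter this branch is $a_j$. Since $b\ne c_j$, placing the guard in the leaf of $a_j$ would cost, by (6) and (7), at least

$$G(L-1/3)^p\ge G(L/2)^p>ML^p.$$

So the 1-branch contains a leaf with no anchor. The paths of sites never take the 1-branch of a binary test, so the 1-branches of distinct such nodes are disjoint. Now apply (a). □

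Theorems 1 and 2 use seeds of the following kind. A *grid seed* has its centers and sites in $\{0,\dots,m-1\}^d$, with $m\ge16$. Each center has the single satellite $x_j=c_j+\mathbf 1$, where $\mathbf 1$ is the all-ones vector. In addition:

$$\text{any two distinct points among the centers and sites differ by at least } \tfrac m4+1 \text{ in at least } \tfrac d4 \text{ coordinates.} \tag{8}$$

Put $\Delta^p=\frac d4(\frac m4)^p\ge d$. By (8), $x_j$ is at distance at least $\Delta$ from every other satellite, and from every center or site other than $c_j$. So homes are nearest and $B=nd$. For grid seeds we take $M=ndm^{\lceil p\rceil}$.

**Lemma 4.** For a grid seed, suppose a cheap tree with at most $k+r$ leaves separates the satellite $x_j$ from $a_j$ for $J$ indices $j\ge1$. Then its cost is at least

$$\frac{J-r}{4n}\Big(\frac m8\Big)^pL^pB. \tag{9}$$

**Proof:** Each of these satellites is at distance at least $L\Delta$ from every anchor except its own. If its leaf contains an anchor, it pays at least $(L\Delta/2)^p$ by (7). In a leaf with no anchor, at most one satellite is closer than $L\Delta/2$ to the representative. There are at most $r$ such leaves. The total is at least $(J-r)(L\Delta/2)^p$, which is (9). □

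## 7. The proof of main results

Lemma 2 settles the YES case in each theorem. In the NO case it suffices to bound the cost of cheap trees, because each bound below is at most $ML^p$.

**Proof of Theorem 1.**

*The hypergraph.* Take an instance $(H_0,t_0)$ of (F1). Let $n$ be the least power of two with $n\ge\max\{2t_0,256\}$. Let $H$ consist of $\lfloor n/t_0\rfloor$ disjoint copies of $H_0$ and $n-t_0\lfloor n/t_0\rfloor$ isolated edges. Put $t=n$. In the YES case $\mathrm{hit}(H)\le t$, and in the NO case $\mathrm{hit}(H)\ge t+n/14$.

*The seed.* There is one site, so $k=2n$ and $r+1\le n/64$. Let $m$ be the largest power of two not exceeding $n/(4(r+1))$. Then $m\ge16$ and $m>k/(16(r+1))$.

Identify $\{0,\dots,n-1\}$ with the field $\mathbb F_n$, so that addition is bitwise XOR. Index the $d=n-1$ coordinates by the nonzero $\alpha\in\mathbb F_n$. Let coordinate $\alpha$ of $c_j$ be the integer formed by the leading $\log_2m$ bits of $\alpha j$. In each coordinate, every value in $\{0,\dots,m-1\}$ is taken by exactly $n/m$ centers. Put $\Lambda=\{c_0\}$.

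For $j\ne j'$, the element $\alpha(j+j')$ has leading bits $10$ for exactly $n/4$ values of $\alpha$. For those values, the leading bits of $\alpha j$ and $\alpha j'$ are $00$ and $10$, or $01$ and $11$, in some order. The corresponding coordinates differ by at least $m/4+1$. Thus (8) holds.

*The NO case.* Consider a cheap tree with at most $k+r$ leaves. Since $r<n/14$, the lock is closed by Lemma 3(b).

From the root, follow the 0-branches of binary tests until a geometric test or a leaf is reached. This is an initial part of the path of $c_0$, so it tests at most $r$ names by Lemma 3(c). Keys vanish on main anchors and satellites. Hence all but at most $r$ of the pairs $(a_j,x_j)$ reach this node together. The node receives at least two anchors, so it is not a leaf.

The geometric attribute tested there takes values in $\{0,L,\dots,mL\}$, and the test is not constant on these values. It therefore separates $uL$ from $(u+1)L$ for some $0\le u<m$. This is true of any test on one attribute, and Lemmas 3 and 4 also hold for such tests.

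Exactly $n/m$ centers have the value $u$ in this coordinate. Excluding the removed pairs and the index $0$, we obtain $J\ge n/m-r-1$. Since $n/m\ge4(r+1)$, it follows that $J-r\ge n/(2m)$. Lemmas 4 and 2 give

$$\mathrm{tree}_{k+r}\ge\frac{m^{p-1}}{8^{p+1}}L^pB\ge\frac{1}{2\cdot8^{p+1}}\Big(\frac{k}{16(r+1)}\Big)^{p-1}\mathrm{opt}_k .$$

*The time bound.* For $r=0$, the argument needs only $\mathrm{hit}(H)\ge t+1$ in the NO case. Start from any hitting set instance $(H_0,t_0)$, choose $n$ as above, and add $n-t_0$ isolated edges. The reduction takes polynomial time and has $k=O(t_0)$, so (F2) applies. □

**Proof of Theorem 2.**

*The seed.* Take an instance $(H,t)$ of (F1). By passing to disjoint copies we may assume that $t$ is large. We use $n=t^4$ centers and $t^3$ sites, so $k=2n$ and $r\le n/150$. Put

$$h=\lfloor\tfrac12\log_2r\rfloor,\qquad m=\Big\lfloor\frac{nh}{12r}\Big\rfloor,\qquad d=\lceil32\ln n\rceil.$$

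Then $12h\le m\le n$. Draw the centers and sites independently and uniformly from $\Omega=\{0,\dots,m-1\}^d$.

For large $m$, two independent coordinates differ by at least $m/4+1$ with probability at least $1/2$. By Hoeffding's inequality, a given pair of drawn points fails the condition in (8) with probability at most $e^{-d/8}\le n^{-4}$. So with probability $1-o(1)$ all drawn points are distinct and form a grid seed.

A *box* is a product of integer intervals in $\Omega$, and its volume is its uniform probability. With probability $1-o(1)$ the following also hold:

(i) every box $Q$ with $\mathrm{vol}(Q)\ge2^{-h}/(8m)$ contains at least $n\,\mathrm{vol}(Q)/2$ centers;

(ii) every box $Q$ with $\mathrm{vol}(Q)\ge2^{-h}/8$ contains at least $t^3\,\mathrm{vol}(Q)/2$ sites.

Indeed, there are at most $m^{2d}=\exp(O(\ln^2k))$ nonempty boxes. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. The means are at least $\sqrt r/h$ in (i) and $n^{1/4}/8$ in (ii). Both grow faster than $\ln^2k$, the first because $r\ge\ln^5k$. Fix a seed with all these properties.

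*Exploring a cheap tree.* In the NO case, consider a cheap tree with at most $k+r$ leaves. By Lemma 3(b), at most $7r/t$ locks are open.

To each node associate the set $Q$ of all $y\in\Omega$ such that the paths of both $y$ and $y+\mathbf 1$ visit the node. This set is a box. A binary test passes it unchanged to the 0-branch. A geometric test $x_i\le\theta$, with $u=\lfloor\theta/L\rfloor$, divides it into the boxes of the two children and the *slab* $\{y\in Q:y_i=u\}$. If the slab is empty, all of $Q$ passes to one child. Otherwise the slab is a box of volume at least $\mathrm{vol}(Q)/m$.

Start with the box $\Omega$ in generation $0$. For each box $Q$ of generation less than $h$, move it down the tree until it meets a leaf or a test with a nonempty slab. Discard $Q$ in the first of the following cases that applies:

1. its volume is less than $2^{-h}/8$;
2. it contains no site of a closed lock;
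3. it meets a leaf.

If none applies, record its slab and put the boxes of the two children in the next generation. The discarded boxes and recorded slabs are pairwise disjoint, and at most $2^h$ boxes are discarded.

*The discarded volume.* Boxes of the first kind have total volume at most $1/8$. By (ii), boxes of the second kind have total volume at most $2(7r/t)/t^3=14r/n$.

All points of a box of the third kind have the same path, which is the path of the site of a closed lock. If $c_j$ lies in the box, then $a_j$ follows this path unless the name $j$ is tested on it. At most one anchor can reach the leaf. By Lemma 3(c), these boxes together contain at most $r+2^h\le2r$ centers. By (i), their total volume is at most $4r/n$.

The total discarded volume is therefore at most $1/8+18r/n\le1/4$.

*The recorded volume.* Let $\sigma$ be the total volume of the recorded slabs. We claim that

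$$\sigma\ge\frac h{2m}. \tag{10}$$

This is clear if $\sigma>1/4$, since $m\ge12h$. Otherwise, in each of the generations $0,\dots,h-1$, the boxes that are not discarded have total volume at least $1/2$. Their slabs have total volume at least $1/(2m)$, and (10) follows.

By (i) and (10), the recorded slabs contain at least $nh/(4m)\ge3r$ centers. Each slab is recorded at a node on the path of the site of a closed lock. If $c_j$ lies in the slab, the test at that node separates $a_j$ from $x_j$, unless the name $j$ was tested above it. By Lemma 3(c), this exception affects at most $r$ indices.

Excluding also $j=0$, we obtain $J\ge2r-1$, so $J-r\ge r/2$. Lemmas 4 and 2, with $m\ge nh/(24r)$, give

$$\mathrm{tree}_{k+r}\ge\frac{r\,m^p}{8^{p+1}n}L^pB\ge c_p\Big(\frac kr\Big)^{p-1}(\ln r)^p\,\mathrm{opt}_k. \qquad\square$$

**Proof of Theorem 3.**

*The seed.* Take an instance $(H,t)$ of (F1) with $t$ large, and fix an integer $q\ge3$. Put $h=\lceil q\ln t\rceil$ and $d=q^2h$. A given $h$-subset of $\{1,\dots,d\}$ is disjoint from a uniformly random $qh$-subset with probability at least

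$$\Big(1-\frac{qh}{d-h}\Big)^h\ge\Big(1-\frac1{q-1}\Big)^h\ge e^{-h/(q-2)}.$$

Choose $qh$-subsets $A_1,A_2,\dots$ greedily, each disjoint from as many as possible of the $h$-subsets that meet all earlier choices. Stop when no such $h$-subset remains. There are at most $2^d$ of them at the start, so this takes at most $\lceil de^{h/(q-2)}\rceil$ steps. The time is polynomial because $2^d=t^{O(q^3)}$.

Call the resulting sets $A_1,\dots,A_{n-1}$. Every set that meets all of them has more than $h$ elements.

Let $c_0=0$, with the $d$ unit vectors as its satellites. For $j\ge1$, let $c_j$ be the indicator vector of $A_j$, with no satellites. Put $\Lambda=\{0\}$ and $M=d^2$. Then $B=d$. Since $t\le e^{h/q}$, we have $k=n+t\le(d+3)e^{h/(q-2)}$, and hence

$$\ln k\le\frac h{q-2}+\ln(d+3). \tag{11}$$

*The NO case.* Consider a cheap tree with at most $k$ leaves. By Lemma 3 with $r=0$, every leaf contains an anchor, the lock is closed, and the path of $0$ tests no name.

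The anchor $a_0$ follows this path. Every $a_j$ with $j\ge1$ must leave it, and can do so only at a geometric test. Hence the set $I$ of geometric attributes tested on the path meets every $A_j$, and $|I|>h$.

For each $i\in I$, the $i$-th unit satellite leaves the path when attribute $i$ is tested. The anchor in its leaf has the value $L$ in that attribute, so it is some $a_j$ with $j\ge1$. By (7), the satellite pays at least $L(qh-1)-1/3\ge L(qh-2)$. By Lemma 2 and (11),

$$\frac{\mathrm{tree}_k}{\mathrm{opt}_k}\ge\frac{h(qh-2)}{(1+\zeta)q^2h}\ge\frac{1-2/q-o(1)}{1+\zeta}\,\ln k\qquad(t\to\infty).$$

Taking $q$ large and $\zeta$ small completes the proof. □

## 8. Conclusion

This paper studied the search for a tree interpretation of a kernel model. Under the Gaussian process of the kernel, the equilibrium between risk and interpretation distance is the kernel $k$-means cost of the tree. For the linear and Gaussian kernels, the best factor that a randomized polynomial-time algorithm can guarantee lies between $\Omega(k)$ and $O(k\log\log k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The known trade-off for $k$-means between additional leaves and error is optimal to the same precision in the range $k^{-1/2}\le\delta\le1/300$. Our bounds leave this factor $\log\log k$, and the reduction in Theorem 2 is randomized.

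The existence of an almost lossless explanation is therefore not enough for an algorithm to find a good one. A substantially better guarantee requires more leaves or a further assumption on the data.

## References

[1] J. Zhao, Q. Wang, Y. Wang, Y. Liu, Z. Shi, X. Hei. How to improve the interpretability of kernel learning. arXiv preprint, 2018.

[2] S. Dasgupta, N. Frost, M. Moshkovitz, C. Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML, 2020.

[3] B. Gamlath, X. Jia, A. Polak, O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS, 2021.

[4] H. Esfandiari, V. Mirrokni, S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA, 2022.

[5] A. Gupta, M. R. Pittu, O. Svensson, R. Yuan. The price of explainability for clustering. FOCS, 2023. arXiv:2304.09743.

[6] K. Makarychev, L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! STOC, 2022.

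[7] M. Fleissner, L. C. Vankadara, D. Ghoshdastidar. Explaining kernel clustering via decision trees. ICLR, 2024.

[8] S. Bandyapadhyay, F. Fomin, P. A. Golovach, W. Lochet, N. Purohit, K. Simonov. How to find a good explanation for clustering? AAAI, 2022.

[9] E. S. Laber. The computational complexity of some explainable clustering problems. Information Processing Letters, 2024.

[10] J. Håstad. Some optimal inapproximability results. Journal of the ACM 48(4), 2001.

[11] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences 72(8), 2006.

[12] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
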